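# Network Inference with Unknown Transmission Laws: An Online Survival Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a network from the infection times of independent cascades, when every edge has its own unknown transmission-time distribution. Existing finite-sample guarantees for general graphs require a known parametric family. Under a one-sided regularity condition on the densities, we give a polynomial-time online algorithm that needs no parametric model, no incoherence condition and no assumption on the law of the source. From $N$ cascades on $n$ nodes of degree at most $\Delta$, it estimates for every pair the probability that one node infects the other within a delay $L$. The error is of order $(1+\Delta L)\sqrt{\Delta\log n/N}$ when $N$ and the observation window are polynomial in $n$. A second stage removes the factor $\sqrt\Delta$ after a polynomial burn-in, and a lower bound shows that the resulting rate is minimax optimal for $L\ge1$. Graph recovery and root-$N$ estimation of the transmission laws follow.

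*Keywords: network inference, survival analysis, online learning, trace complexity, minimax rates.*

## 1 INTRODUCTION

Network inference seeks the graph over which an epidemic, a rumor or a product has spread. A cascade starts at one node and crosses each edge $(j,i)$ after a random delay $D_{ji}$. We see the infection times $t_i$ up to a horizon $T$, but we never see who infected whom. Each $t_i$ is thus a censored survival time with several competing and hidden causes. The contribution of one edge is described by

$$Q_{ji}(x):=\mathbb P\big(t_i=t_j+D_{ji}\le T,\ D_{ji}\le x\big),\qquad x\ge 0,$$

the probability that $j$ infects $i$, during the study, with a delay of at most $x$.

Online learning offers a way to handle survival data with non-asymptotic guarantees, as shown by Fernandez, Gaillard, de Vilmarest and Wintenberger [9]. Their obstacle is that a single survival loss may have almost no curvature, and they propose two remedies. The first, building on [18], requires curvature only of the conditional expectation of the loss, where fresh randomness supplies it. The second aggregates a grid of learning rates with a second-order rule.

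In this paper, we take an online survival approach to the following question. *Can a bounded-degree network be learned efficiently from logarithmically many cascades when the delay laws are unknown and differ between edges?* Du et al. [8] introduced this setting and gave a kernel method, for which no guarantee was proved (see the discussion in [17]). The difficulty is that the unknown hazard of one edge could be imitated by a sum of unknown hazards on other edges, whose infection times are strongly dependent.

Our first contribution rules this out quantitatively. Lengthening the edges that enter a node and lengthening the edges that leave it produce two cascades that differ only at that node. This yields a nondegeneracy inequality in expectation, valid on every network, which is analogous to the design assumption in [9]. Our second contribution is an online algorithm that turns this inequality into a root-$N$ estimator of $Q_{ji}$, and so answers the question positively. Our third contribution is the minimax rate, including its dependence on the degree and the delay range, once $N$ exceeds a polynomial burn-in. Below the burn-in, our upper and lower bounds on the error differ by a factor $\sqrt\Delta$.

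The survival formulation of network inference is due to Gomez-Rodriguez et al. [10]. For undirected graphs with exponential delays of a common rate, Abrahao et al. [1] proved that $O(\Delta^9\log^2\Delta\log n)$ complete cascades suffice. Daneshmand et al. [6] obtained $O(\Delta^3\log n)$ for known parametric families, under eigenvalue and incoherence conditions that depend on the graph and the sources. Discrete-time models are treated in [16, 17]. Ji et al. [12] use only moments of the delays, with a theory for trees and a heuristic for other graphs. Kenah [13] estimates a shared delay law nonparametrically when the possible contacts are known. To our knowledge, no finite-sample guarantee was available for general graphs with unknown edge-dependent laws.

Several of our tools have precedents. Balancing weights come from debiased regression [2, 11], and Deshpande et al. [7] construct such weights online. Our potential argument is a form of Blackwell approachability [3], with the multiplicative update of [4] and a mixture of learning rates as in [9, 15]. Isolating a parameter by varying one coordinate is familiar from graphical models [14], and perturbing edge lengths by a change of measure is familiar from first-passage percolation [5].

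## 2 BACKGROUND ON NONPARAMETRIC INFERENCE

### 2.1 Notation

Let $E$ be a set of directed edges on $n\ge2$ nodes, with in-degrees and out-degrees at most a known integer $\Delta\in[1,n]$. The delays $D_{uv}\in(0,\infty]$ are independent. Each has a density $f_{uv}$ on $(0,\infty)$, and any remaining mass is at infinity, so that transmission may fail. For a non-edge, $f_{uv}=0$.

A source $o$ is drawn from an arbitrary unknown law, independently of the delays. The infection time $t_v$ is the shortest-path distance from $o$ to $v$. A *trace* records the nodes infected by time $T$ and their infection times. We observe $N$ independent traces. An undirected graph is represented by a symmetric set $E$.

The letters $C,c$ denote positive absolute constants, which may change between occurrences.

### 2.2 Transmission laws

Write $S_{uv}(s)=\mathbb P(D_{uv}>s)$. The hazard is $h_{uv}=f_{uv}/S_{uv}$, extended by zero to $s\le0$, and the cumulative hazard is $H_{uv}=-\log S_{uv}$.

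Some randomness in the delays is necessary. If $j$ is the source and infects $k$ after exactly one unit of time, an edge $(k,i)$ with delay $D$ cannot be told from an edge $(j,i)$ with delay $1+D$.

**Assumption 1.** *For a known $\lambda>0$, every function $s\mapsto e^{\lambda s}f_{uv}(s)$ is nondecreasing on $(0,\infty)$.*

A density may therefore vanish initially, jump upwards and have many modes. It is only forbidden to fall faster than an exponential. For suitable $\lambda$, this covers the exponential, log-normal and Pareto laws, and Gamma laws of shape at least one. The class is closed under mixtures and under the addition of an arbitrary independent delay in $[0,\infty]$.

Weibull laws of shape $k\ge1$, including the Rayleigh law, are covered at a logarithmic cost. At unit scale, freeze the hazard after $s_0=\log^{1/k}(n^2N/\varrho)$. The new law satisfies Assumption 1 with $\lambda=ks_0^{k-1}$, and the law of the data changes by at most $\varrho$ in total variation.

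We increase $\lambda$ until $\lambda T$ is an integer and measure time in units of $1/\lambda$. Thus **$\lambda=1$ and $T$ is a positive integer** from now on.

**Lemma 1.** *Each delay $D$, with hazard $h$, has the following properties.*

*(a) For $a\ge0$ and Borel $A\subseteq(0,\infty]$, $\ \mathbb P(D+a\in A)\le e^a\,\mathbb P(D\in A)$.*

*(b) We have $0\le h\le1$, and $s\mapsto e^sh(s)$ is nondecreasing.*

### 2.3 Survival representation

Fix a target node $i$ and abbreviate $h_u=h_{ui}$. Define the observed time, the event indicator, and the risk indicator at lag $s\ge0$ after $u$:

$$\tau=t_i\wedge T,\qquad \delta=\mathbf 1\{0<t_i\le T\},\qquad Y_u(s)=\mathbf 1\{t_u+s\le\tau\}.$$

The function $\pi_u(s)=\mathbb E\,Y_u(s)$ is nonincreasing and vanishes for $s>T$.

For a family $\nu=(\nu_u)_{u\ne i}$ of bounded measurable functions vanishing on $(-\infty,0]$, let

$$F_\nu(t)=\sum_{u\ne i}\nu_u(t-t_u).$$

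We call a process *predictable* if it is a measurable function of $t$ and $(t_u\wedge t)_{u\neq i}$. The process $F_\nu$ is predictable, and $F_h$ is the hazard of node $i$. For every bounded measurable $w$,

$$\int_0^\tau w(t)F_\nu(t)\,dt=\sum_{u\ne i}\int_0^T\nu_u(s)\,Y_u(s)\,w(t_u+s)\,ds. \tag{1}$$

**Lemma 2.** *Let $a$ be predictable with $|a|\le1$, and let $Z=\int_0^\tau aF_h\,dt$.*

*(a) $\mathbb E[\delta\,a(t_i)]=\mathbb EZ$.*

*(b) If $a\ge0$, then $\mathbb P(Z>y)\le e^{-y}$ for $y\ge0$, and $\mathbb Ee^{Z/2}\le1+\mathbb EZ$.*

*(c) We have $\pi_u\le S_{ui}$ and $\sum_uQ_{ui}(T)\le1$. Moreover,*

$$Q_{ui}(x)=\int_0^xh_u\pi_u\,ds,\qquad \int_0^Th_u\sqrt{\pi_u}\,ds\le2\sqrt{Q_{ui}(T)}.$$

Lemmas 1 and 2 are proved in Appendix A.

Deleting the edge $(j,i)$ changes a trace with probability at most $Q_{ji}(T)$. Any method therefore needs $\Omega(1/Q_{ji}(T))$ traces to detect it, which motivates the following goal.

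**Definition 1.** *For $\varepsilon\in(0,1]$ and $L\in(0,T]$, a set $\hat E$ is an $(\varepsilon,L)$-reconstruction if*

$$\{(j,i):Q_{ji}(L)\ge\varepsilon\}\subseteq\hat E\subseteq E.$$

The lag $L$ is chosen by the user and places no restriction on the delays. Since $Q_{ji}(T)-Q_{ji}(L)\le\mathbb P(L<D_{ji}\le T)$, a high quantile of the finite delays captures almost all transmissions.

## 3 ONLINE BALANCING

### 3.1 Setting

Fix $j\ne i$ and $x\in(0,T]$, and put

$$W=2e\lceil\Delta x\rceil.$$

A first subscript $k$ refers to the $k$th trace. We give this trace a predictable weight $w_k(t)\in[-1,1]$ and average the values $W\delta_kw_k(t_{k,i})$. By Lemma 2(a) and (1), the systematic error of this average as an estimator of $Q_{ji}(x)$ is governed by the *imbalances*

$$R_u(s)=\sum_{k=1}^N r_{k,u}(s),\qquad r_{k,u}(s)=Y_{k,u}(s)\Big(w_k(t_{k,u}+s)-\frac{\mathbf 1\{u=j,\ s\le x\}}{W}\Big).$$

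If all imbalances are small, the unwanted edges cancel whatever their hazards are. Weights fitted to the whole sample would depend on the outcomes and invalidate Lemma 2(a), so we choose them online.

### 3.2 The algorithm

Cut $(0,T]$ into left-open cells $B$ of length $\omega=1/(N\Delta T)$. Use the signed grid of learning rates

$$\Gamma=\{\pm2^{-l}:1\le l\le\lceil\log_2(2N)\rceil\}.$$

The grid lets each cell adapt to the number of traces in which it is at risk. The algorithm also accepts a *pilot* estimate $\tilde h$ of the hazards, which is zero until Section 5.

---

**Algorithm 1** (online balancing for $Q_{ji}(x)$)

**Initialization:** $p_0(u,B,\gamma)=1$ for all $u\neq i$, all cells $B$ and all $\gamma\in\Gamma$.

**For** $k=1,\dots,N$:

1. **Predict** $\nu_{k,u}(s)=\sum_{\gamma\in\Gamma}\gamma\,p_{k-1}(u,B,\gamma)$ for $s\in B$, and $\nu_{k,u}=0$ outside $(0,T]$.
2. **Observe** trace $k$, and set
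$$w_k(t)=-\operatorname{sign}F_{k,\nu_k}(t),\qquad g_k(u,B)=\frac1{2\omega}\int_Br_{k,u}(s)\,ds.$$
3. **Update** $p_k(u,B,\gamma)=p_{k-1}(u,B,\gamma)\big(1+\gamma g_k(u,B)\big)$.

**Return** the projection $\hat Q_{ji}(x)$ onto $[0,1]$ of

$$\frac1N\sum_{k=1}^N\Big[W\delta_kw_k(t_{k,i})-W\int_0^{\tau_k}w_kF_{k,\tilde h}\,dt+\int_0^x\tilde h_jY_{k,j}\,ds\Big]. \tag{2}$$

---

The function $F_{k,\nu_k}$ is a step function with $O(nN\Delta T^2)$ jumps. After sorting them, all integrals are computed by prefix sums. One run takes $\tilde O(nN^2\Delta T^2)$ arithmetic operations.

## 4 STOCHASTIC SETTING

### 4.1 Nondegeneracy on average

On a single trace, $F_\nu$ can vanish identically although $\nu_j$ is large, because one term can cancel another. This cannot happen in expectation.

**Proposition 1.** *Under Assumption 1, for every source law, every $j\ne i$, every $x\in(0,T]$ and every family $\nu$ as in Section 2.3,*

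$$\int_0^x|\nu_j(s)|\,\pi_j(s)\,ds\ \le\ 2e\lceil\Delta x\rceil\ \mathbb E\int_0^\tau|F_\nu(t)|\,dt.$$

The family $\nu$ need not be sparse, smooth or nonnegative. We can therefore apply the inequality to the predictions of Algorithm 1, and it makes the total weight $\sum p_k$ a supermartingale. The proof is in Appendix B.

### 4.2 Stochastic error bounds

For $\varrho\in(0,1/2]$, write

$$\ell=2\log(2nNT/\varrho).$$

**Proposition 2.** *Suppose Assumption 1 holds. Let the pilot be deterministic, constant on each cell, and such that $0\le\tilde h_u\le h_u$ for all $u$. With probability at least $1-\varrho$,*

$$|\hat Q_{ji}(x)-Q_{ji}(x)|\le CW(1+\chi)\sqrt{\frac\ell N},\qquad \chi:=\sum_{u\ne i}\int_0^T(h_u-\tilde h_u)\sqrt{\pi_u}\,ds.$$

The zero pilot gives our first main result.

**Theorem 1.** *Under Assumption 1, for every $L\in(0,T]$ and $N\ge1$, Algorithm 1 with $\tilde h=0$ satisfies, with probability at least $1-\varrho$,*

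$$\max_{j\ne i}|\hat Q_{ji}(L)-Q_{ji}(L)|\le C(1+\Delta L)\sqrt{\frac{\Delta\,\ell}{N}},$$

*where the maximum is over all ordered pairs.*

**Corollary 1.** *The set $\{(j,i):\hat Q_{ji}(L)\ge\varepsilon/2\}$ is an $(\varepsilon,L)$-reconstruction with probability at least $1-\varrho$ whenever*

$$N\ge C\,\frac{\Delta(1+\Delta L)^2}{\varepsilon^2}\log\frac{nT}{\varepsilon\varrho}. \tag{3}$$

In undirected networks, short delays ensure that every edge is used often enough for exact recovery.

**Corollary 2.** *Suppose also that $E$ is symmetric, that each node is infected by time $T-1$ with probability at least $1/2$, and that $\mathbb P(D_{uv}\le1/\Delta)\ge p>0$ on every edge. Then $E$ is recovered exactly, with probability at least $1-\varrho$, from $C\Delta p^{-2}\log(nT/(p\varrho))$ traces.*

By Markov's inequality, the condition on $T$ holds on every connected graph if the delays have mean at most $\mu$ and $T\ge1+2n\mu$. For densities bounded below near zero, we obtain $O(\Delta^3\log n)$ traces. For unknown Gamma laws with shapes in $[1,k]$ and rates of order one, we obtain $O_k(\Delta^{2k+1}\log n)$.

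The delay laws can be estimated too. Let $\hat\pi_j=N^{-1}\sum_kY_{k,j}$ and $\hat Q_{ji}(0)=0$. At the points $x_m=m\varepsilon\le L$, define the Nelson–Aalen-type estimator

$$\hat H_{ji}(x_m)=\sum_{l=1}^m\frac{\hat Q_{ji}(x_l)-\hat Q_{ji}(x_{l-1})}{\hat\pi_j(x_l)}.$$

**Corollary 3.** *Under Assumption 1 and (3), with probability at least $1-\varrho$, all pairs and all grid points $x$ with $\pi_j(x)\ge2\varepsilon$ satisfy*

$$|\hat H_{ji}(x)-H_{ji}(x)|\le\frac{\varepsilon}{\pi_j(x)}\Big(6+2\log\frac1{\pi_j(x)}\Big).$$

These results are proved in Appendix B.

## 5 TWO-STAGE ALGORITHM

### 5.1 Adaptation to the hazards

The factor $\sqrt\Delta$ in Theorem 1 comes from $\chi$, and a pilot removes it. Let $M\in[1,T]$ be a known integer such that

$$\mathbb P(M<D_{uv}\le T)\le\Delta^{-2}\quad\text{for every edge}. \tag{4}$$

The choice $M=T$ always qualifies, so this is not an additional assumption.

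Put $b=1/\Delta$, $K=M\Delta$, $x_m=mb$ and $\eta=\Delta^{-3}M^{-2}$. From a first sample of $N$ traces, compute $\hat\pi_u$ and the estimates $\hat Q_{ui}(x_m)$ with zero pilot. For $1\le m\le K$, define

$$\tilde H_{u,m}=\frac{\big(\hat Q_{ui}(x_m)-\hat Q_{ui}(x_{m-1})-2\eta\big)_+}{\hat\pi_u(x_{m-1})+\eta},\qquad \tilde h_u=\frac{e^{-2b}}{b}\,\tilde H_{u,m}\ \text{ on }(x_m,x_{m+1}], \tag{5}$$

and set $\tilde h_u=0$ elsewhere. The estimate from each interval is used on the next one, so that Lemma 1(b) makes it a pointwise underestimate. Then run Algorithm 1 with this pilot on $N$ new traces.

**Theorem 2.** *Under Assumption 1, if $N\ge C\Delta^9M^6\ell$, then for every $L\in(0,T]$ the two-stage estimator satisfies, with probability at least $1-\varrho$,*

$$\max_{j\ne i}|\hat Q_{ji}(L)-Q_{ji}(L)|\le C(1+\Delta L)\sqrt{\frac{\ell}{N}}.$$

### 5.2 Lower bound

The factor $\Delta L$ is unavoidable. Two nodes in a clique are infected within about $1/\Delta$ of each other, and a hazard that varies on the scale $L$ barely distinguishes them.

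**Theorem 3.** *Let $\Delta\ge5$, $n\ge4\Delta^2$, $L\ge1$, $T\ge2L+2\log_2n$ and $\varepsilon\le1/300$. Suppose a procedure returns an $(\varepsilon,L)$-reconstruction with probability at least $2/3$ on every model of Section 2 satisfying Assumption 1. Then*

$$N\ge c\,\frac{\Delta^2L^2\log n}{\varepsilon^2}.$$

Theorems 2 and 3 are proved in Appendix C.

### 5.3 Comparison of the bounds

An estimator with uniform error below $\varepsilon/2$ yields an $(\varepsilon,L)$-reconstruction. Hence, in the range of Theorem 3, with $N,T$ polynomial in $n$ and $N$ beyond the burn-in, the minimax error for estimating all the $Q_{ji}(L)$ is

$$\Theta\Big(\min\Big\{1,\ \Delta L\sqrt{\frac{\log n}{N}}\Big\}\Big).$$

The networks in the lower bound satisfy (4) with $M=O(L\log\Delta)$. The rate is therefore also sharp over classes with such tails, where the burn-in is $\mathrm{poly}(\Delta,L)\log n$.

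**Table 1.** Number of traces, with $T$, $1/\varepsilon$ and $1/\varrho$ polynomial in $n$.

| Result | Delay laws | Task and further conditions | Traces |
|---|---|---|---|
| [1] | exponential, common rate | exact recovery; undirected, complete traces | $O(\Delta^9\log^2\Delta\log n)$ |
| [6] | known parametric family | exact recovery; eigenvalue and incoherence conditions | $O(\Delta^3\log n)$ |
| [8] | unknown | kernel estimation | no bound |
| Corollary 2 | unknown, bounded below near $0$ | exact recovery; undirected, nodes reached with probability $\ge1/2$ | $O(\Delta^3\log n)$ |
| Corollary 1 | unknown | Definition 1, $L\ge1$ | $O(\Delta^3L^2\varepsilon^{-2}\log n)$ |
| Theorem 2 | unknown | Definition 1, $L\ge1$ | $O((\Delta^2L^2\varepsilon^{-2}+\Delta^9M^6)\log n)$ |
| Theorem 3 | unknown | Definition 1, $L\ge1$ | $\Omega(\Delta^2L^2\varepsilon^{-2}\log n)$ |

The last four rows are under Assumption 1. In [6], $\Delta$ bounds only the in-degree.

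## 6 CONCLUSIONS

Learning a bounded-degree network from logarithmically many cascades does not require a parametric model of the delays. The randomness of the delays makes the survival problem nondegenerate on average, and an online learner converts this into root-$N$ estimates.

The rate is minimax optimal after a burn-in whose exponents we have not optimized. For smaller samples a gap remains. At $L=1$ and $\varepsilon$ of order $1/\Delta$, our bounds place the number of traces between $\Delta^4\log n$ and $\Delta^5\log n$. The algorithm runs in polynomial time, but we have not evaluated it numerically.

## REFERENCES

[1] B. Abrahao, F. Chierichetti, R. Kleinberg, A. Panconesi. Trace complexity of network inference. *KDD*, 2013. arXiv:1308.2954.

[2] S. Athey, G. Imbens, S. Wager. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B*, 2018.

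[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[4] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[5] S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Ann. Probab.*, 2019.

[6] H. Daneshmand, M. Gomez-Rodriguez, L. Song, B. Schölkopf. Estimating diffusion network structures: recovery conditions, sample complexity and soft-thresholding algorithm. *ICML*, 2014. arXiv:1405.2936.

[7] Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy. Accurate inference for adaptive linear models. *ICML*, 2018.

[8] N. Du, L. Song, A. Smola, M. Yuan. Learning networks of heterogeneous influence. *NeurIPS*, 2012.

[9] C. Fernandez, P. Gaillard, J. de Vilmarest, O. Wintenberger. Online learning approach for survival analysis. arXiv:2402.05145, 2024.

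[10] M. Gomez-Rodriguez, D. Balduzzi, B. Schölkopf. Uncovering the temporal dynamics of diffusion networks. *ICML*, 2011.

[11] A. Javanmard, A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*, 2014.

[12] F. Ji, W. Tang, W. P. Tay, E. K. P. Chong. Network topology inference using information cascades with limited statistical knowledge. arXiv:1706.09192.

[13] E. Kenah. Non-parametric survival analysis of infectious disease data. *J. R. Stat. Soc. B*, 2013.

[14] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[15] W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.

[16] P. Netrapalli, S. Sanghavi. Learning the graph of epidemic cascades. *SIGMETRICS*, 2012.

[17] J. Pouget-Abadie, T. Horel. Inferring graphs from cascades: a sparse recovery framework. *ICML*, 2015. arXiv:1505.05663.

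[18] O. Wintenberger. Stochastic online convex optimization; application to probabilistic time series forecasting. arXiv:2102.00729.

## A BACKGROUND ON NONPARAMETRIC INFERENCE

### A.1 Proof of Lemma 1

Extend $f$ by zero to $s\le0$. The density of $D+a$ is $f(s-a)\le e^af(s)$, and the mass at infinity is unchanged. This proves (a).

For $s>0$, we have $S(s)\ge\int_s^\infty f(s)e^{-(v-s)}dv=f(s)$. Hence $S'\ge-S$ almost everywhere, so $S(s)\ge e^{-s}>0$ and $h\le1$. Finally, $e^sh(s)=e^sf(s)/S(s)$ is a product of nonnegative nondecreasing functions. ∎

### A.2 Proof of Lemma 2

We use twice the following fact. For a nonincreasing function $G:[0,\infty)\to[0,1]$,

$$\int_0^\infty\tfrac12e^{-y/2}G(y)\,dy=\int_0^\infty e^{-y}G(2y)\,dy\le\int_0^\infty e^{-y}G(y)\,dy. \tag{6}$$

Let $t_u^*$ be the infection times after deleting all edges into $i$. Let $\mathcal G$ be generated by these times and by $o$. It is independent of $(D_{ui})_u$. If $o=i$, then $\tau$, $\delta$, $Z$ and the $Y_u$ all vanish. If $o\ne i$, then

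$$t_i=\min_{u\ne i}(t_u^*+D_{ui}),\qquad t_u\wedge t_i=t_u^*\wedge t_i.$$

The second identity holds because a path through $i$ has length at least $t_i$. Thus, up to time $t_i$, a predictable process agrees with its starred version, which is $\mathcal G$-measurable. On $\{o\ne i\}$,

$$\mathbb P(t_i>t\mid\mathcal G)=\prod_uS_{ui}(t-t_u^*)=e^{-A(t)},\qquad A(t):=\int_0^tF_h^*. \tag{7}$$

(a) Given $\mathcal G$, both variables have mean $\int_0^Ta^*F_h^*e^{-A}dt$ on $\{o\ne i\}$.

(b) Put $z(t)=\int_0^ta^*F_h^*$, so that $Z=z(\tau)$. Both $z$ and $A-z$ are continuous and nondecreasing. For $y<z(T)$, let $t(y)$ be the last time at which $z=y$. By (7),

$$e^y\,\mathbb P(Z>y\mid\mathcal G)=e^{-(A-z)(t(y))}.$$

For $y\ge z(T)$ this probability is zero. Therefore $G(y)=e^y\mathbb P(Z>y)$ is nonincreasing and at most one. By (6),

$$\mathbb Ee^{Z/2}-1=\int_0^\infty\tfrac12e^{-y/2}G(y)\,dy\le\int_0^\infty e^{-y}G(y)\,dy=\mathbb EZ.$$

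(c) For $s>0$, let

$$G_u(s)=\mathbb P\Big(o\ne i,\ t_u^*+s\le T\wedge\min_{v\ne u,i}(t_v^*+D_{vi})\Big).$$

This function is nonincreasing, and the event defining it is independent of $D_{ui}$. Hence $\pi_u=S_{ui}G_u\le S_{ui}$, and

$$Q_{ui}(x)=\int_0^xf_{ui}G_u=\int_0^xh_u\pi_u.$$

By (1) and (a), $\sum_uQ_{ui}(T)=\mathbb E\delta\le1$.

Now substitute $y=H_{ui}(s)$. Let $G$ be $G_u$ composed with the generalized inverse of $H_{ui}$, extended by zero beyond $H_{ui}(T)$. Jensen's inequality and (6) give

$$\int_0^Th_u\sqrt{\pi_u}=2\int_0^\infty\tfrac12e^{-y/2}\sqrt{G(y)}\,dy\le2\Big(\int_0^\infty e^{-y}G(y)\,dy\Big)^{1/2}=2\sqrt{Q_{ui}(T)}.\qquad∎$$

## B STOCHASTIC SETTING

### B.1 Proof of Proposition 1

Let $a=1/\Delta$. From one draw of the source and the delays, build two more cascades with the same source. In the cascade "out", add $a$ to every edge leaving $j$. In the cascade "in", add $a$ to every edge entering $j$. Each construction changes at most $\Delta$ independent delays. By Lemma 1(a), each resulting law is at most $e$ times the original law.

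Put $\sigma=a\mathbf 1\{o=j\}$. We claim that

$$t_j^{\rm out}=t_j,\qquad t_j^{\rm in}+\sigma=t_j+a,\qquad t_v^{\rm in}+\sigma=t_v^{\rm out}\quad(v\ne j). \tag{8}$$

It suffices to consider simple paths from $o$.

- Suppose $o\ne j$. A path to $j$ uses one edge entering $j$ and none leaving it. A path to $v\neq j$ either avoids $j$ or uses one edge of each kind.
- Suppose $o=j$. A path to $v\ne j$ uses one edge leaving $j$ and none entering it.

This proves (8). Consequently, for every $t$,

$$F_\nu^{\rm out}(t)-F_\nu^{\rm in}(t-\sigma)=\nu_j(t-t_j)-\nu_j(t-t_j-a).$$

Delays have only increased, so $\tau^{\rm out}\ge\tau$ and $\tau^{\rm in}\ge\tau$. Also, $F_\nu^{\rm in}$ vanishes at nonpositive times. With $d(s)=|\nu_j(s)-\nu_j(s-a)|$, we obtain

$$\int_0^\tau d(t-t_j)\,dt\le\int_0^{\tau^{\rm out}}|F_\nu^{\rm out}|\,dt+\int_0^{\tau^{\rm in}}|F_\nu^{\rm in}|\,dt.$$

Taking expectations gives

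$$\int_0^\infty d(s)\pi_j(s)\,ds\le2e\,\mathbb E\int_0^\tau|F_\nu|\,dt. \tag{9}$$

Let $m=\lceil\Delta x\rceil$. For $0<s\le x$ we have $\nu_j(s-ma)=0$. Telescoping and using that $\pi_j$ is nonincreasing,

$$|\nu_j(s)|\pi_j(s)\le\sum_{l=0}^{m-1}\mathbf 1\{s>la\}\,d(s-la)\,\pi_j(s-la).$$

Integrate over $s$ and apply (9) to each of the $m$ terms. ∎

### B.2 Proof of Proposition 2

We may assume $N\ge\ell$, since otherwise the claim is trivial. Projection onto $[0,1]$ does not increase the error, so we work with (2). Write $\mathbb E_{k-1}$ for expectation given the first $k-1$ traces.

**Step 1: the potential.** Let $y_k(u,B)=\omega^{-1}\int_BY_{k,u}$. Then $|g_k|\le y_k\le1$. Since $|\gamma|\le1/2$, all the weights $p_k$ are positive. Put $\Phi_k=\sum_{u,B,\gamma}p_k(u,B,\gamma)$. By (1) and the choice of $w_k$,

$$2\omega(\Phi_k-\Phi_{k-1})=\sum_u\int_0^T\nu_{k,u}\,r_{k,u}=-\int_0^{\tau_k}|F_{k,\nu_k}|-\frac1W\int_0^x\nu_{k,j}Y_{k,j}.$$

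The family $\nu_k$ depends only on earlier traces, so Proposition 1 gives $\mathbb E_{k-1}\Phi_k\le\Phi_{k-1}$. There are $N\Delta T^2$ cells and $|\Gamma|\le4N$, so $\Phi_0\le(2nNT)^2$. By Markov's inequality, $\Phi_N\le e^\ell$ with probability at least $1-\varrho^2$. We work on this event.

**Step 2: the imbalance of a cell.** Each $p_N(u,B,\gamma)$ is at most $e^\ell$. Use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, together with $g_k^2\le y_k$ and the symmetry of $\Gamma$. For every $(u,B)$ and every positive $\gamma\in\Gamma$,

$$\Big|\sum_kg_k\Big|\le\frac\ell\gamma+\gamma\sum_ky_k.$$

Define the deterministic quantities

$$\bar\pi(u,B)=\mathbb E\,y_k(u,B),\qquad \beta(u,B)=\min\Big\{1,\sqrt{\ell/(N\bar\pi(u,B))}\Big\},$$

with $\beta=1$ if $\bar\pi=0$. Since $\beta\ge1/N$, the grid has a point in $[\beta/2,\beta]$. Use this point if $\beta<1$, and use $|g_k|\le y_k$ if $\beta=1$. In both cases,

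$$\Big|\sum_kg_k\Big|\le2\sqrt{N\ell\bar\pi}+\beta\sum_ky_k. \tag{10}$$

**Step 3: decomposition of the error.** By (1), the difference between (2) and $Q_{ji}(x)$ equals

$$\frac WN\Big(\sum_{k=1}^NX_k+\mathcal R\Big),\qquad \mathcal R=\sum_u\int_0^T(h_u-\tilde h_u)R_u, \tag{11}$$

where

$$X_k=\delta_kw_k(t_{k,i})-\int_0^{\tau_k}w_kF_{k,h}+\frac1W\Big(\int_0^xh_jY_{k,j}-Q_{ji}(x)\Big).$$

Given the earlier traces, $w_k$ is predictable. Lemma 2(a) and (c) therefore give $\mathbb E_{k-1}X_k=0$. Moreover,

$$|X_k|\le2+2\int_0^{\tau_k}F_{k,h},$$

and the integral has tail at most $e^{-y}$ by Lemma 2(b). The inequality $e^z\le1+z+z^2e^{|z|}$ then gives $\mathbb E_{k-1}e^{\theta X_k}\le e^{C\theta^2}$ for $|\theta|\le1/4$. A Chernoff bound with $\theta=\pm\frac14\sqrt{\ell/N}$ yields

$$\Big|\sum_kX_k\Big|\le C\sqrt{N\ell} \tag{12}$$

with probability at least $1-2e^{-\ell}$.

**Step 4: discretization.** On each cell $B$, let $\underline h_u=\inf_Bh_u$. Lemma 1(b) gives $\underline h_u(s)\ge e^{-2\omega}h_u(s-\omega)$. Hence

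$$\int_0^T(h_u-\underline h_u)\le\omega+2\omega T\le3\omega T.$$

At most $\Delta$ of the $h_u$ are nonzero, and $|R_u|\le2N$. Replacing $h$ by $\underline h$ thus changes $\mathcal R$ by at most $6$.

The family $\phi=\underline h-\tilde h$, taken to be zero outside $(0,T]$, is constant on cells and satisfies $0\le\phi\le h-\tilde h$ there. Since $\int_BR_u=2\omega\sum_kg_k(u,B)$, inequality (10) gives

$$|\mathcal R|\le6+4\sqrt{N\ell}\,\bar\chi+2\sum_kZ_k, \tag{13}$$

where

$$\bar\chi=\omega\sum_{u,B}\phi\sqrt{\bar\pi},\qquad Z_k=\omega\sum_{u,B}\phi\,\beta\,y_k=\int_0^{\tau_k}F_{k,\beta\phi}.$$

For each $u$, the oscillations of the monotone function $\sqrt{\pi_u}$ over the cells sum to at most one. Since $\phi\le1$, it follows that $\bar\chi\le\chi+\Delta\omega\le\chi+1$.

**Step 5: conclusion.** The $Z_k$ are independent and identically distributed, with

$$\mathbb EZ_k=\omega\sum_{u,B}\phi\beta\bar\pi\le\bar\chi\sqrt{\ell/N}.$$

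Since $0\le\beta\phi\le h$, Lemma 2(b) applies with $a=F_{\beta\phi}/F_h$, where $0/0=0$. Hence

$$\mathbb E\exp\Big(\tfrac12\sum_kZ_k\Big)\le\exp\big(\bar\chi\sqrt{N\ell}\big).$$

With probability at least $1-e^{-\ell}$, we therefore have $\sum_kZ_k\le2\bar\chi\sqrt{N\ell}+2\ell$. By (13), $|\mathcal R|\le C(1+\chi)\sqrt{N\ell}$. Together with (11) and (12), this proves the bound. The failure probability is at most $\varrho^2+3e^{-\ell}\le\varrho$. ∎

### B.3 Proof of Theorem 1 and Corollary 1

For $\tilde h=0$, Lemma 2(c) and the Cauchy–Schwarz inequality give

$$\chi\le2\sum_{u:(u,i)\in E}\sqrt{Q_{ui}(T)}\le2\sqrt\Delta.$$

Apply Proposition 2 to each pair with $\varrho/n^2$ in place of $\varrho$. This multiplies $\ell$ by at most three and proves Theorem 1.

Since $\Delta\le n$ and $L\le T$, at the sample size in (3) we have $\ell=O(\log C+\log(nT/(\varepsilon\varrho)))$. The ratio $\ell/N$ decreases in $N$. For a large enough constant in (3), the uniform error is therefore below $\varepsilon/2$. Non-edges have $Q_{ji}=0$, which gives Corollary 1. ∎

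### B.4 Proof of Corollary 2

Fix an undirected edge. By (7), its endpoints have equal finite infection times with probability zero. We can thus name them $j,i$ so that

$$\mathbb P(t_j<t_i,\ t_j\le T-1)\ge1/4.$$

The hazard in (7) is at most $\Delta$, so $\pi_j(s)\ge e^{-\Delta s}/4$ for $0<s\le1$. Since $h_j\ge f_{ji}$, Lemma 2(c) gives $Q_{ji}(1/\Delta)\ge p/(4e)$. Apply Corollary 1 with $L=1/\Delta$ and $\varepsilon=p/(4e)$, and symmetrize the output. ∎

### B.5 Proof of Corollary 3

There are at most $T/\varepsilon$ positive grid points. Theorem 1, Hoeffding's inequality and a union bound show that, with probability at least $1-\varrho$, all errors of $\hat Q_{ji}$ and $\hat\pi_j$ on the grid are at most $\varepsilon$.

Drop the node indices and write $d_l=\hat Q(x_l)-Q(x_l)$. Then

$$\hat H(x_m)-H(x_m)=\sum_{l\le m}\frac{d_l-d_{l-1}}{\hat\pi(x_l)}+\sum_{l\le m}\int_{x_{l-1}}^{x_l}h(s)\,\frac{\pi(s)-\hat\pi(x_l)}{\hat\pi(x_l)}\,ds.$$

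The function $\hat\pi$ is nonincreasing. Summation by parts bounds the absolute value of the first sum by $2\varepsilon/\hat\pi(x_m)$.

In the second sum, $|\pi(s)-\hat\pi(x_l)|\le\pi(x_{l-1})-\pi(x_l)+\varepsilon$, and the integral of $h$ over each interval is at most $\varepsilon$. Its absolute value is thus at most $\varepsilon(1+H(x_m))/\hat\pi(x_m)$.

Finally, $\hat\pi(x_m)\ge\pi(x_m)/2$, and $H(x_m)\le\log(1/\pi(x_m))$ because $\pi\le S$. ∎

## C TWO-STAGE ALGORITHM

### C.1 Proof of Theorem 2

The burn-in condition ensures that $C(1+\Delta M)\sqrt{\Delta\ell/N}\le\eta$. Apply Theorem 1 and Hoeffding's inequality at the points $x_0,\dots,x_K$. Since $K\le nT$, the union bound changes $\ell$ only by a constant factor. With probability at least $1-\varrho/2$, all the estimates in (5) are within $\eta$ of their targets. Condition on such a first sample.

Fix $(u,i)$ and drop these indices. Put

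$$H_m=\int_{x_{m-1}}^{x_m}h\le b,\qquad z_m=\sqrt{\pi(x_m)}.$$

The increment $Q(x_m)-Q(x_{m-1})$ lies between $H_mz_m^2$ and $H_mz_{m-1}^2$. Therefore

$$\frac{H_mz_m^2-4\eta}{z_{m-1}^2+2\eta}\le\tilde H_m\le H_m. \tag{14}$$

**The pilot is admissible.** For $s\in(x_m,x_{m+1}]$, Lemma 1(b) gives $h(s)\ge e^{-2b}H_m/b\ge\tilde h(s)$. In particular, the pilot vanishes on non-edges. It is constant on cells because $b$ is a multiple of $\omega$.

**The residual is small.** By $\pi\le S$ and (4),

$$\int_M^Th\sqrt\pi\le2\big(\sqrt{S(M)}-\sqrt{S(T)}\big)\le2\sqrt{S(M)-S(T)}\le2b.$$

Since $\pi$ is nonincreasing and vanishes beyond $T$,

$$\int_0^T(h-\tilde h)\sqrt\pi\le2b+\sum_{m=1}^K\big(H_mz_{m-1}-e^{-2b}\tilde H_mz_{m+1}\big).$$

Write the summand as

$$(H_m-\tilde H_m)z_{m-1}+\tilde H_m(z_{m-1}-z_{m+1})+(1-e^{-2b})\tilde H_mz_{m+1}.$$

The second terms sum to at most $2b$. The third terms sum to at most $2b\int_0^T h\sqrt\pi\le4b$, by Lemma 2(c).

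The first term vanishes if $z_{m-1}=0$. Otherwise, (14) and $H_m\le b\le1$ give

$$H_m-\tilde H_m\le\min\Big\{b,\ \frac{b(z_{m-1}^2-z_m^2)+6\eta}{z_{m-1}^2}\Big\}.$$

Using $\min\{b,y+y'\}\le y+\sqrt{by'}$ for $y,y'\ge0$, we get

$$(H_m-\tilde H_m)z_{m-1}\le2b(z_{m-1}-z_m)+\sqrt{6b\eta}.$$

These terms sum to at most $2b+K\sqrt{6b\eta}=(2+\sqrt6)b$.

Each edge thus contributes at most $13b$ to $\chi$, so $\chi\le13$ at every target node. Apply Proposition 2 to the independent second sample, with failure probability $\varrho/(2n^2)$ for each pair. ∎

### C.2 Proof of Theorem 3

**The networks.** Let $m=\Delta-2\ge3$ and $\alpha=300\varepsilon\le1$. A *block* consists of a core of $m$ nodes and a sink $i$. The core contains an entry node $a$ and two other distinguished nodes $j_1,j_2$. The block has the following edges:

- all directed edges within the core, except those into $a$, with exponential delays of rate one;
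- the edge $(a,i)$, with constant hazard $1/L$;
- exactly one of $(j_1,i)$ and $(j_2,i)$, with hazard
$$g(s)=\frac{\alpha s}{4L^2}\,e^{-s/(2L)}\,\mathbf 1\{s>0\}.$$

The last density has logarithmic derivative $1/s-1/(2L)-g(s)\ge-1$, since $g\le1/(2e)$. Thus all the delays satisfy Assumption 1.

Take $J=\lfloor n/\Delta\rfloor\ge\max\{16,\sqrt n\}$ blocks. Join their entry nodes by a balanced binary tree, directed away from its root, with exponential delays of rate one. The source is the root, and unused nodes are isolated. All degrees are at most $m+2=\Delta$.

Under $P_0$, every block uses $(j_1,i)$. Under $P_v$, for $1\le v\le J$, block $v$ alone uses $(j_2,i)$ instead.

**The switched edge must be found.** In block $v$ under $P_v$, consider the four independent events

$$t_a\le T-2L,\qquad D_{aj_2}\le1,\qquad D_{ai}>2L,\qquad D_{j_2i}\le L.$$

Together they imply that $j_2$ infects $i$ by time $T$ with a delay of at most $L$. The first has probability at least $1/2$, because $\mathbb Et_a\le\log_2n$. The last has probability

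$$1-\exp\big(-\alpha(1-\tfrac32e^{-1/2})\big)\ge\alpha/12.$$

Hence

$$Q_{j_2i}(L)\ge\tfrac12(1-e^{-1})\,e^{-2}\,\frac{\alpha}{12}\ge\frac\alpha{300}=\varepsilon.$$

An $(\varepsilon,L)$-reconstruction contains $(j_2,i)$ in block $v$ and in no other block. It therefore identifies $v$.

**The two candidate parents are nearly simultaneous.** While $k$ core nodes are infected, the waiting time $\xi_k$ for the next one is exponential with rate $k(m-k)$. These times are independent of each other and of the order of the $m-1$ nodes other than $a$, which is uniform.

Let $I_k$ indicate that exactly one of $j_1,j_2$ is among the first $k$ infected core nodes. Then $|t_{j_1}-t_{j_2}|=\sum_{k=1}^{m-1}\xi_kI_k$. For $1\le k\le l\le m-1$,

$$\mathbb E[I_kI_l]=\frac{2(k-1)(m-l)}{(m-1)(m-2)},\qquad \mathbb E[\xi_k\xi_l]\le\frac{2}{k(m-k)\,l(m-l)}.$$

Since $(m-k)+l\ge m$,

$$\sum_{k\le l}\frac1{(m-k)l}\le\frac1m\sum_{k\le l}\Big(\frac1{m-k}+\frac1l\Big)=\frac{2(m-1)}m.$$

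It follows that

$$\mathbb E(t_{j_1}-t_{j_2})^2\le\frac8{(m-1)(m-2)}\sum_{k\le l}\frac1{(m-k)l}\le\frac{16}{m(m-2)}. \tag{15}$$

**The information in one trace.** Censoring cannot increase Kullback–Leibler divergence, so we may reveal all infection times. The laws $P_v$ and $P_0$ differ only in the conditional law of the sink of block $v$ given the other times. After $t_a$, its hazards under $P_0$ and $P_v$ are respectively

$$\mu_1(t)=L^{-1}+g(t-t_{j_1}),\qquad \mu_2(t)=L^{-1}+g(t-t_{j_2}).$$

Both vanish before $t_a$. The survival likelihood and the inequality $\log z\le z-1$ give

$$\mathrm{KL}(P_v\|P_0)\le\mathbb E_v\int_{t_a}^{t_i}\Big(\mu_2\log\frac{\mu_2}{\mu_1}-\mu_2+\mu_1\Big)dt\le L\,\mathbb E\int_{\mathbb R}(\mu_2-\mu_1)^2dt.$$

The function $g$ is absolutely continuous on $\mathbb R$, with $\|g'\|_2^2=\alpha^2/(32L^3)$. The last integral is therefore at most $(t_{j_1}-t_{j_2})^2\|g'\|_2^2$. By (15),

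$$\mathrm{KL}(P_v\|P_0)\le\frac{\alpha^2}{2m(m-2)L^2}\le\frac{C\varepsilon^2}{\Delta^2L^2}.$$

**Conclusion.** Draw $v$ uniformly from $\{1,\dots,J\}$. Its mutual information with the $N$ traces is at most $N\max_v\mathrm{KL}(P_v\|P_0)$. If $v$ is identified with probability at least $2/3$, Fano's inequality gives

$$\tfrac23\log J\le\frac{CN\varepsilon^2}{\Delta^2L^2}+\log2.$$

Since $J\ge\max\{16,\sqrt n\}$, this implies $N\ge c\Delta^2L^2\varepsilon^{-2}\log n$. ∎
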